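# Continuous Greedy Stays Sparse: Tight Smoothed Bounds on Embedding Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a team of agents runs the Continuous Greedy (CG) algorithm, it must share the feature embedding of every element that enters the support of the decision vector. The concern that this support fills the ground set motivated the thresholded variant ATCG of Rostami and Kia. We ask whether such density survives a small random perturbation of the objective, and show that it does not. Consider $N$ agents, $n$ elements and an arbitrary facility-location objective whose singleton values are perturbed once, at relative scale $\sigma$. Under exponential or Gaussian noise, unmodified CG uploads $\tilde O(N/\sigma)$ embeddings with high probability, for every number of iterations. Under arbitrary noise of density at most $1/\sigma$, it uploads $\tilde O(\sqrt{nN/\sigma})$. Both bounds are tight up to logarithmic factors. For general monotone submodular objectives, the first bound becomes $\tilde O(N/\sigma^2)$. The upper bounds also hold for ATCG at every threshold, and extend to CG over all matroids. Finally, $\tilde\Theta(\sigma^{-2})$ Monte Carlo samples per step are sufficient, and in the worst case necessary, to preserve sparsity under exponential noise.

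## I. Introduction

Many selection problems in sensing and data summarization ask $N$ agents to choose one element each so as to maximize a monotone submodular utility. The *Continuous Greedy* (CG) algorithm [2] attains the optimal factor $1-1/e$ for this problem. It grows a fractional vector over $T$ small steps and then rounds it.

In a distributed implementation, the support of this vector has a price. Once an element has positive mass, the other agents need its feature embedding to compute their gradients. Rostami and Kia [1] take the number of uploaded embeddings as the communication cost, and argue that for CG it approaches the size $n$ of the ground set. Their *Adaptive Thresholded Continuous Greedy* (ATCG) postpones uploads by means of a threshold $\tau$, and guarantees the factor $1-e^{-\tau}$. Its cost is exactly $N$ when the curvature is at most $1-\tau$. Otherwise, their explicit bound assumes a tail estimate for the algorithm's own progress ratio.

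This leaves a more basic question: *does the CG vector really become dense?* To our knowledge, the only general bound on its support is the trivial one, $\min\{n,NT\}$. We show that dense instances exist but are fragile, and we determine how fragile they are.

*Statement of contribution*: We give a smoothed analysis of the support of CG. An adversary chooses the objective, with singleton values at most one, and each element then receives an independent random modular term. The table shows the resulting high-probability communication for the worst instance and the worst $T$. All entries are capped at $n$, and tildes hide powers of $\log(n/\sigma)$.

| Perturbation | Facility location | Any monotone submodular function |
|---|---|---|
| None | $\Theta(n)$ | $\Theta(n)$ |
| Worst density on $[0,1]$ bounded by $1/\sigma$ | $\tilde\Theta(\sqrt{nN/\sigma})$ | $\tilde O(N^{1/3}(n/\sigma)^{2/3})$ |
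| Exponential or Gaussian, scale $\sigma$ | $\tilde\Theta(N/\sigma)$ | $\tilde O(N/\sigma^2)$ |

Facility location includes weighted coverage and both objectives in the experiments of [1]. No assumption is made on curvature or on the number of clients.

The main difficulty is feedback. The noise is drawn once, it steers the trajectory, and the trajectory determines which elements compete later. We handle this by showing that the marginal gains along *every* monotone trajectory have a short approximate description. For facility location, accuracy $\delta$ costs only $\tilde O(N/\delta)$ bits, whereas sampling alone gives $\tilde O(N/\delta^2)$. This saving is what makes the bounds tight.

*Related work*: Communication can also be reduced by changing the algorithm. Accelerated continuous greedy [3] combines $O(1/\epsilon)$ bases, and the Poisson swap process [4] makes $N\ln(1/\epsilon)$ swaps in expectation, both at a loss of $O(\epsilon)$ in the ratio. We do not improve those counts. Our subject is the support of CG and ATCG themselves, which those analyses do not bound.

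Smoothed analysis was introduced in [5], and the bounded-density model follows [6]. It has been applied to the length of the Lasso path [7], to the conditioning and dynamics of Frank–Wolfe methods [8], [9], and to submodular maximization with perturbed budgets [10]. The closest idea to ours is that exponential noise stabilizes a leader, as in Kalai and Vempala [11]. Their argument for a single noise draw needs a score sequence that is independent of the draw, which fails here.

Our descriptions use Maurey's sampling method [12] and the perceptron-style covering argument of Zhang [13]. Composing two square-root covering rates through a Hilbert space is a classical device in the theory of entropy numbers; see [14], [15] for background. We adapt it to the nonlinear gradient of the multilinear extension along an entire trajectory.

## II. Problem Definition

The ground set $\mathcal P=\{1,\dots,n\}$, $n\ge2$, is divided into nonempty parts $\mathcal P_1,\dots,\mathcal P_N$, and agent $i$ selects at most one element of $\mathcal P_i$. Appendix B treats general budgets and matroids. The matroid polytope is
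$$\mathcal M=\Big\{\mathbf x\in[0,1]^n:\sum_{j\in\mathcal P_i}x_j\le1\ \text{ for all } i\Big\}.$$

The utility $f$ is monotone and submodular, with $f(\emptyset)=0$, and is scaled so that $f(\{j\})\le1$ for all $j$. It is a *facility-location* function if
$$f(\mathcal S)=\sum_{u\in\mathcal U}\max_{j\in\mathcal S}r_{uj}$$
for a finite client set $\mathcal U$ and numbers $r_{uj}\ge0$.

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and put $\mathcal R(\mathbf x)=\{j:U_j<x_j\}$. The multilinear extension $F(\mathbf x)=\mathbb E f(\mathcal R(\mathbf x))$ has partial derivatives
$$\partial_jF(\mathbf x)=\mathbb E\big[f(\mathcal R(\mathbf x)\cup\{j\})-f(\mathcal R(\mathbf x)\setminus\{j\})\big].\tag{1}$$
We also use the *residual gain*
$$m_j(\mathbf x)=\mathbb E\big[f(\mathcal R(\mathbf x)\cup\{j\})-f(\mathcal R(\mathbf x))\big]=(1-x_j)\,\partial_jF(\mathbf x).\tag{2}$$
By monotonicity and submodularity, $m_j$ is nonincreasing in $\mathbf x$. The integrand in (1) lies in $[0,1]$, and $\mathbb P(\mathcal R(\mathbf x)\ne\mathcal R(\mathbf y))\le\|\mathbf x-\mathbf y\|_1$. Hence
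$$|\partial_jF(\mathbf x)-\partial_jF(\mathbf y)|\le\|\mathbf x-\mathbf y\|_1.\tag{3}$$

### A. Perturbation Model

The agents optimize $f_\xi(\mathcal S)=f(\mathcal S)+\sum_{j\in\mathcal S}\xi_j$, whose extension satisfies $\partial_jF_\xi=\partial_jF+\xi_j$. For facility location and $\xi\ge0$, this gives each element one private client of random weight.

**Assumption 1 (Noise).** The $\xi_j$ are independent, and $\mathbb P(|\xi_j|>3\ln n)\le n^{-2}$. For some $\lambda,\phi\ge0$, each $\xi_j$ has a density $p_j$ with
$$p_j(z)\le\lambda\,\mathbb P(\xi_j>z)+\phi\qquad\text{for all }z.\tag{4}$$

For $\sigma\in(0,1]$, this covers three standard models.

- Exponential noise of mean $\sigma$ has $\lambda=1/\sigma$ and $\phi=0$.
- Noise on $[0,1]$ with density at most $1/\sigma$ has $\lambda=0$ and $\phi=1/\sigma$.
- Centered Gaussian noise of variance $\sigma^2$ has $\lambda=(1+\sqrt{2\ln n})/\sigma$ and $\phi=1/(n\sigma)$. Indeed, its hazard rate at $\sigma u$ is at most $(1+\max\{u,0\})/\sigma$, and its density is below $1/(n\sigma)$ for $u>\sqrt{2\ln n}$.

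Negative noise is harmless for CG, since adding a common constant to all $\xi_j$ restores monotonicity and changes none of its choices.

### B. Server-Assisted Runs

CG starts at $\mathbf x=\mathbf 0$. In each of $T$ steps, all agents simultaneously add $1/T$ to a coordinate of their own with the largest gradient. An element is uploaded when it is first chosen.

ATCG restricts this choice to elements already uploaded. An agent uploads its best remaining element at the first step, and whenever its best uploaded gradient is below $\tau$ times its best gradient overall. For $\tau\le1$ and nonnegative gradients, the new element has the largest gradient in its whole part.

We use only the following common feature of the two algorithms.

**Definition 1.** A *$\delta$-greedy run* consists of a continuous, coordinatewise nondecreasing path $\mathbf x:[0,1]\to\mathcal M$ with $\mathbf x(0)=\mathbf 0$, and a set $\mathcal E$ of uploaded elements. For every $j\in\mathcal E\cap\mathcal P_i$, some point $\mathbf x$ of the path must satisfy
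$$x_j=0\quad\text{and}\quad\partial_jF_\xi(\mathbf x)\ge\max_{\ell\in\mathcal P_i}\partial_\ell F_\xi(\mathbf x)-\delta.\tag{5}$$
The communication cost of the run is $|\mathcal E|$.

After linear interpolation, CG is $\delta$-greedy whenever its gradient estimates are accurate to $\delta/2$. So is ATCG, for $\xi\ge0$. The continuous-time CG flow is $0$-greedy, because (5) holds by continuity at the last time at which $x_j=0$.

## III. Theoretical Guarantees

### A. Smoothed Communication of CG and ATCG

Throughout, $\delta\in(0,1]$ and $L=\ln(2n/\delta)$. All implied constants are absolute.

**Theorem III.1 (Smoothed sparsity).** *Let Assumption 1 hold, and let $10\lambda\delta\le1$. With probability at least $1-2/n$ over $\xi$, every $\delta$-greedy run satisfies*
$$|\mathcal E|=O\Big(\frac{NL^2}{\delta^2}+n\phi\delta\Big).$$
*If $f$ is a facility-location function, then with the same probability every such run satisfies*
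$$|\mathcal E|=O\Big(\frac{NL^3}{\delta}+n\phi\delta\Big).$$

Appendix A derives the theorem from the lemmas of the next subsection.

*Remark 1 (The three noise models).* For exponential or Gaussian noise, take $\delta=1/(10\lambda)$, so that $n\phi\delta\le1$. For bounded densities, take $\delta=(N\sigma/n)^{1/2}$ for facility location and $\delta=(N\sigma/n)^{1/3}$ in general. These choices give the upper bounds in the table. A single event covers all horizons, thresholds and tie-breaking rules.

*Remark 2 (Monte Carlo gradients).* Suppose that in each step every agent estimates (1) from $K$ fresh copies of $\mathcal R(\mathbf x)$. By Hoeffding's inequality, $K\ge2\delta^{-2}\ln(2n^2T)$ makes all $nT$ estimates accurate to $\delta/2$ with probability at least $1-1/n$. Under exponential noise, $K=O(\sigma^{-2}\log(nT))$ is therefore enough.

*Remark 3 (Deliberate perturbation).* The agents may add exponential noise themselves, with $\sigma=\epsilon/(2\ln n)$. With probability at least $1-1/n$, this changes the value of every feasible set by at most $\epsilon N$. CG then keeps its guarantee up to this additive term and uploads $\tilde O(N/\epsilon)$ embeddings, however large $T$ is.

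### B. Near Ties and Short Descriptions

The first lemma concerns thresholds fixed in advance. It says that many noise values are unlikely to lie just below their thresholds unless one of them lies above.

**Lemma III.1 (Near ties).** *Let (4) hold for independent $\xi_j$, with $10\lambda\delta\le1$, and fix $\theta\in\mathbb R^n$. The probability that $\xi_j\le\theta_j$ for all $j$, while $\xi_j\ge\theta_j-5\delta$ for at least $q$ indices, is at most $2^{-q}e^{10n\phi\delta}$.*

*Proof.* Put $\alpha_j=\mathbb P(\xi_j>\theta_j)$ and $\beta_j=\mathbb P(\theta_j-5\delta\le\xi_j\le\theta_j)$. Integrating (4) over this interval gives
$$\beta_j\le5\delta\big(\lambda(\alpha_j+\beta_j)+\phi\big),$$
and hence $\beta_j\le\alpha_j+10\phi\delta$. Let $Z_j$ equal $0$, $2$ or $1$ according as $\xi_j$ lies above, inside or below the interval. Then $\mathbb EZ_j=1-\alpha_j+\beta_j\le e^{10\phi\delta}$. The event in question implies $\prod_jZ_j\ge2^q$, so independence and Markov's inequality finish the proof. $\square$

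In a run, the thresholds depend on $\xi$. We therefore count how many essentially different ones can occur.

Let $G$ be the smallest power of two with $G\ge N/\delta$. A *chain* is a sequence
$$\mathbf 0=\mathbf y^0\le\mathbf y^1\le\dots\le\mathbf y^G\in[0,1]^n,\qquad\|\mathbf y^G\|_1\le N.$$
A family $\mathcal N$ of real arrays is a *net* if, for every chain, some $\hat m\in\mathcal N$ satisfies $|\hat m_j^s-m_j(\mathbf y^s)|\le\delta$ for all $j$ and $s$. A net depends on $f$ but not on $\xi$.

A *$k$-sample* of a chain consists of $k$ independent copies of the nested sequence $(\mathcal R(\mathbf y^s))_{s=0}^G$. It is specified by a list of triples: a copy, an element, and the first index at which the element appears in that copy. The expected length of the list is at most $kN$.

Call the sample *short* if its list has length at most $3kN$. This has probability at least $2/3$. Over all chains together, the number of short samples is at most
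$$(1+knG)^{3kN}.\tag{6}$$

**Lemma III.2 (General objectives).** *There is a net with $\ln|\mathcal N|=O(NL^2/\delta^2)$.*

*Proof.* Take $k=\lceil\delta^{-2}\ln(6n(G+1))\rceil$, and let $\hat m_j^s$ be the empirical average of the integrand in (2) over a $k$-sample. By Hoeffding's inequality, some entry errs by more than $\delta$ with probability at most $2n(G+1)e^{-2k\delta^2}\le1/3$. Thus every chain has a short sample that is accurate in every entry, and (6) gives the count. $\square$

For facility location, we take far fewer samples and then repair the remaining error with a short list of corrections.

**Lemma III.3 (Facility location).** *If $f$ is a facility-location function, there is a net with $\ln|\mathcal N|=O(NL^3/\delta)$.*

*Proof.* Let $\mu$ be the product of counting measure and Lebesgue measure on $\mathcal U\times(0,\infty)$, and put $B_j=\{(u,z):z\le r_{uj}\}$. Then $f(\mathcal S)=\mu(\bigcup_{j\in\mathcal S}B_j)$. The indicator $a_j$ of $B_j$ satisfies $\|a_j\|^2=f(\{j\})\le1$ in $L^2(\mu)$.

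Fix a chain. Let $c^s$ be the random indicator of $\bigcup_{j\in\mathcal R(\mathbf y^s)}B_j$, and let $\bar c^s=\mathbb Ec^s$. By (2),
$$m_j(\mathbf y^s)=f(\{j\})-\langle a_j,\bar c^s\rangle.\tag{7}$$

*Step 1: a coarse sample.* Take $k=\lceil1/\delta\rceil$. Let $\hat c^s$ be the average of $c^s$ over a $k$-sample, and put $e^s=\bar c^s-\hat c^s$, so that $e^0=0$. For a dyadic interval $I=(s,s']\subseteq(0,G]$ with integer endpoints, put $e_I=e^{s'}-e^s$.

The sampled sets are nested, so $c^{s'}-c^s$ takes only the values $0$ and $1$. Its variance at each point is therefore at most its mean, and
$$\mathbb E\|e_I\|^2\le\frac1k\int(\bar c^{s'}-\bar c^s)\,d\mu=\frac{F(\mathbf y^{s'})-F(\mathbf y^s)}k.$$
There are $D=1+\log_2G$ dyadic lengths. For each length, the right side telescopes to $F(\mathbf y^G)/k\le N\delta$. By Markov's inequality, some short sample satisfies
$$\sum_I\|e_I\|^2\le3DN\delta.\tag{8}$$
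Fix such a sample.

*Step 2: corrections.* Regard $e=(e_I)_I$ as a vector in the Hilbert space $\bigoplus_IL^2(\mu)$. The binary expansion of $s$ partitions $(0,s]$ into at most $D$ dyadic intervals. Let $b_{j,s}$ have component $a_j$ at these intervals and $0$ elsewhere. This vector does not depend on the chain, and
$$\|b_{j,s}\|^2\le D,\qquad\langle b_{j,s},e\rangle=\langle a_j,e^s\rangle.$$

Start with $v=0$. While some pair $(j,s)$ has $|\langle b_{j,s},e-v\rangle|>\delta$, add $\pm(\delta/D)\,b_{j,s}$ to $v$, using the sign of that inner product. Each update lowers $\|e-v\|^2$ by at least
$$\frac{2\delta^2}D-\frac{\delta^2}D=\frac{\delta^2}D.$$
By (8), the process stops after at most $3D^2N/\delta$ updates. At that point, (7) shows that
$$\hat m_j^s=f(\{j\})-\langle a_j,\hat c^s\rangle-\langle b_{j,s},v\rangle$$
is within $\delta$ of $m_j(\mathbf y^s)$ for all $j$ and $s$.

*Step 3: counting.* The array $\hat m$ is determined by the short sample and by the list of signed pairs $(j,s)$. The number of such arrays is at most
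$$(1+knG)^{3kN}\,\big(1+2n(G+1)\big)^{3D^2N/\delta}.$$
Since $D=O(L)$, its logarithm is $O(NL^3/\delta)$. $\square$

## IV. Hard Instances

### A. Tightness for Facility Location

In the following instances, groups of agents choose identical sets simultaneously. Each joint choice makes a new set the best one, by a margin that small noise cannot overturn.

**Theorem IV.1 (Lower bounds).** *Let $N\ge2$, and let $J,T,n$ be positive integers with $J\le T\le NJ$ and $n\ge NJ$. There is a facility-location instance on which $T$-step CG with exact gradients uploads at least $NJ/2$ embeddings in each of the following cases:*

1. *when $\xi=0$;*
2. *with probability at least $1-1/n$ under exponential or Gaussian noise of scale $\sigma$, if $J\le1/(2000\,\sigma\ln n)$;*
3. *with probability at least $1-1/n$ under uniform noise on $[0,\sigma]$, if $J\le\frac1{40}\sqrt{n/(N\sigma\ln n)}$.*

The construction appears in Appendix A.

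*Remark 4 (Matching orders).* In each case, let $J_0$ be the largest integer $J\le n/N$ that meets the stated condition. For every horizon $T\le NJ_0$, the choice $J=\min\{T,J_0\}$ gives $\Omega(N\min\{T,J_0\})$ uploads. Together with Remark 1 and the bound $\min\{n,NT\}$, this determines the worst-case smoothed cost at all these horizons:
$$\tilde\Theta\big(\min\{n,\,NT,\,N/\sigma\}\big)\quad\text{and}\quad\tilde\Theta\big(\min\{n,\,NT,\,\sqrt{nN/\sigma}\}\big)$$
in cases 2 and 3, respectively. If $J_0=0$, the $N$ uploads of the first step already match the upper bound up to logarithms.

### B. Density Caused by Sampling

With too few Monte Carlo samples, CG can become dense even on a perturbed instance. We assume that each agent uses the same $K$ sampled sets for all its coordinates within a step.

**Theorem IV.2 (Too few samples).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $d,K$ be positive integers and let $\rho>0$, with*
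$$c_1d^2\le K\le\frac{c_2}{\rho^2d^4}.$$
*Then there is a facility-location instance with $N=20dK+1$ and $n=2^d+20dK$ such that, for every $\xi\in[0,\rho]^n$ and every $T\ge200dK2^d$, CG with $K$ samples per step uploads all $n$ embeddings with probability at least $1-2^{-d}$.*

This theorem is also proved in Appendix A.

*Remark 5 (Sample size).* For small $\sigma$, take $d=\lceil5\log_2(1/\sigma)\rceil$ and $\rho=2\sigma(d+1)$. Exponential noise then lies in $[0,\rho]^n$ with probability at least $1-1/n$. Some $K=\Theta(\sigma^{-2}/\log^6(1/\sigma))$ leads to $n$ uploads at a horizon polynomial in $n$. On the same instance, the sample size of Remark 2 leads to $\tilde O(N/\sigma)=\tilde O(n^{3/5})$ uploads. That sample size is thus optimal up to logarithmic factors.

## V. Conclusion

A single random perturbation of the singleton values keeps the CG vector sparse, provided the gradients are estimated accurately. For facility location, the worst-case smoothed communication is $\tilde\Theta(N/\sigma)$ under exponential or Gaussian noise and $\tilde\Theta(\sqrt{nN/\sigma})$ under bounded-density noise. Two questions remain open. For general submodular objectives under exponential noise, we only place the exponent of $1/\sigma$ between one and two. Also, our lower bounds use simultaneous finite steps, so the continuous-time flow may be sparser than the upper bounds indicate.

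## Appendix A. Proofs of the Theorems

### Proof of Theorem III.1

With probability at least $1-1/n$, all $|\xi_j|$ are at most $3\ln n$. Fix such a $\xi$ and any $\delta$-greedy run. We associate with them a threshold vector from a small family that does not depend on $\xi$.

*Reduction to a chain.* For $s=0,\dots,G$, let $\mathbf y^s$ be the point of the path with $\ell_1$-norm $\min\{s\delta,\|\mathbf x(1)\|_1\}$. These points form a chain. Put
$$w_j^s=m_j(\mathbf y^s)+\xi_j,\qquad M_i^s=\max_{j\in\mathcal P_i}w_j^s.$$
Let $j\in\mathcal E\cap\mathcal P_i$, and let $\mathbf x$ be as in (5). Choose $s$ with $\mathbf y^s\le\mathbf x$ and $\|\mathbf x-\mathbf y^s\|_1\le\delta$. Then
$$w_j^s\ge\partial_jF_\xi(\mathbf x),\qquad w_\ell^s\le\partial_\ell F_\xi(\mathbf x)+\delta\quad\text{for all }\ell.\tag{A.1}$$
The first inequality uses $x_j=0$, (2) and the monotonicity of $m_j$. The second uses $m_\ell\le\partial_\ell F$ and (3). Combining them with (5) gives
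$$w_j^s\ge M_i^s-2\delta.\tag{A.2}$$

*A fixed family of thresholds.* Let $\hat M_i^s=\delta\lfloor M_i^s/\delta\rfloor$. For each $i$, this sequence is nonincreasing in $s$ and takes values in a fixed set of size $O(L/\delta)$. It is determined by the number of times each value occurs. Hence the whole array $\hat M$ has at most
$$(G+2)^{O(NL/\delta)}=\exp\big(O(NL^2/\delta)\big)$$
possible values.

Let $\mathcal N$ be the net of Lemma III.2, or of Lemma III.3 for facility location, and let $\hat m\in\mathcal N$ approximate the chain. Define
$$\theta_j=2\delta+\min_s\big(\hat M_i^s-\hat m_j^s\big),\qquad j\in\mathcal P_i.$$
The vector $\theta$ belongs to a deterministic family $\Theta$ with
$$\ln|\Theta|\le\ln|\mathcal N|+O(NL^2/\delta).$$

*Uploads are near ties.* For every $j\in\mathcal P_i$ and every $s$,
$$\xi_j\le M_i^s-m_j(\mathbf y^s)\le\hat M_i^s-\hat m_j^s+2\delta.$$
Thus $\xi_j\le\theta_j$. If $j\in\mathcal E$, the index $s$ in (A.2) also gives
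$$\xi_j\ge M_i^s-m_j(\mathbf y^s)-2\delta\ge\hat M_i^s-\hat m_j^s-3\delta\ge\theta_j-5\delta.$$

So a run with $|\mathcal E|\ge q$ implies the event of Lemma III.1 for some $\theta\in\Theta$. For $q=\log_2(n|\Theta|)+15n\phi\delta$, the union of these events has probability at most $1/n$. Substituting the two bounds on $\ln|\mathcal N|$ proves the theorem. $\square$

### Proof of Theorem IV.1

*The instance.* Put
$$H=\max\{2,\lceil T/J\rceil\},\qquad\gamma=1-(1-1/T)^H.$$
Then $H\le N$ and $1/J\le H/T\le2/J$. Consequently $1/(2J)\le\gamma\le2/J$.

Divide the $n$ elements into $NJ$ *classes*, each of size at least $n/(2NJ)$, with one class for each agent and each *type* $\ell\in[J]=\{1,\dots,J\}$. Form $\lfloor N/H\rfloor$ disjoint groups of $H$ agents. These contain at least $N/2$ agents, and the elements of the remaining agents have value zero. Different groups have disjoint clients, so it suffices to describe one group.

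Its clients are the strings $\omega\in\{0,1,2\}^{J+1}$, with equal weights summing to one. Every element of type $\ell$ covers
$$W_\ell=\{\omega:\omega_\ell=0,\ \omega_{\ell+1}=1\}.$$
Each element of type $1$ also covers a private client of weight $\gamma/162$. All singleton values are below one.

Under the uniform distribution, $W_\ell$ has probability $1/9$. It is disjoint from $W_{\ell\pm1}$ and independent of the family $\{W_k:|k-\ell|\ge2\}$. For $\mathcal J\subseteq[J]$, define
$$Q(\mathcal J)=\mathbb E_\omega\prod_{k\in\mathcal J}(1-\gamma\mathbf 1_{W_k}).$$
Then $1\ge Q(\mathcal J)\ge1-J\gamma/9\ge7/9$. For $k\in\mathcal J$, disjointness and independence give
$$Q(\mathcal J\setminus\{k\})-Q(\mathcal J)=\frac\gamma9\,Q\big(\mathcal J\setminus\{k-1,k,k+1\}\big)\in\Big[\frac{7\gamma}{81},\frac\gamma9\Big].\tag{A.3}$$

*The trajectory.* Suppose that in the first $t<J$ steps every agent of the group chose types $1,\dots,t$, in this order. We claim that the unperturbed gradient of type $t+1$ exceeds that of every other type by at least $\gamma/162$.

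For $t=0$, the private clients provide this margin. Let $t\ge1$, and write $Q_t=Q([t])$. Apart from its private client, an element of type $\ell$ has gradient
$$\frac\pi9\,Q\big([t]\setminus\{\ell-1,\ell,\ell+1\}\big),$$
where $\pi$ is the probability that no other element of its type in the group is sampled. For $\ell>t$ we have $\pi=1$. For $\ell\le t$,
$$\pi\le(1-1/T)^{H-1}\le\sqrt{1-\gamma}\le1-\gamma/2.$$
By (A.3), nine times this gradient is

- exactly $Q_t$ if $\ell\ge t+2$;
- at least $Q_t+7\gamma/81$ if $\ell=t+1$;
- at most $(1-\gamma/2)(Q_t+\gamma/3)\le Q_t-\gamma/18$ if $\ell\le t$.

On this scale, the private client adds $\gamma/18$ to type $1$, which leaves it at most $Q_t$. The margin is therefore at least $7\gamma/729>\gamma/162$, as claimed.

Note that $\gamma/162\ge1/(324J)$. Suppose that the largest noise values of any two classes differ by less than $1/(324J)$. By induction, every grouped agent then chooses type $t+1$ at step $t+1$, for all $t<J$. This gives at least $NJ/2$ uploads.

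*The noise.* Case 1 is immediate. In case 2, all $|\xi_j|$ are at most $3\sigma\ln n$ with probability at least $1-1/n$, and $6\sigma\ln n<1/(324J)$.

In case 3, the maximum over a class of size $b$ falls below $\sigma(1-2\ln n/b)$ with probability at most $n^{-2}$. With probability at least $1-1/n$, all class maxima therefore lie in an interval of length
$$\frac{4\sigma NJ\ln n}{n}\le\frac1{400J}.\qquad\square$$

### Proof of Theorem IV.2

There are $2d$ clients $(\ell,b)\in[d]\times\{0,1\}$, each of weight $1/d$. Agent $1$ owns the elements $z\in\{0,1\}^d$, and $z$ covers the $d$ clients $(\ell,z_\ell)$. Each client also has $H=10K$ helper agents. A helper owns a single element, which covers only that client and is uploaded in the first step.

Consider a step preceded by $t$ steps, where $1/(2H)\le t/T\le1/H$, and condition on the past. There are at least $10d2^d$ such steps. Agent $1$ has total mass at most $1/(10K)$. So, with probability at least $9/10$, none of its samples contains one of its own elements.

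Let $X_{\ell b}$ count the samples of agent $1$ in which no helper covers $(\ell,b)$. These counts are independent of each other and of the preceding event. Each is binomial with $K$ trials and success probability $(1-t/T)^H\in[1/4,3/4]$. Its point probabilities are thus at most $c_0/\sqrt K$, for an absolute constant $c_0$.

When no element of agent $1$ is sampled, the estimated gradient of $z$ is
$$\xi_z+\frac1{Kd}\sum_{\ell=1}^dX_{\ell z_\ell}.$$
If $|X_{\ell0}-X_{\ell1}|>\rho Kd$ for every $\ell$, the agent chooses the string that selects the larger count in every pair. This condition fails with probability at most
$$\frac{c_0\,d\,(2\rho Kd+1)}{\sqrt K}\le\frac12,$$
where we take $c_1=16c_0^2$ and $c_2=1/(64c_0^2)$. Given that it holds, the chosen string is uniform by symmetry.

Each $z$ is therefore chosen with conditional probability at least $0.45\cdot2^{-d}$ in each of these steps. The probability that some $z$ is never chosen is at most $2^de^{-4.5d}\le2^{-d}$. $\square$

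## Appendix B. Extension to General Budgets and Matroids

Let $\mathcal M$ now be the polytope of a loopless matroid of rank $r$. Budgets $\kappa_i\le|\mathcal P_i|$ correspond to $r=\sum_i\kappa_i$. In Definition 1, replace (5) by
$$x_j=0\quad\text{and}\quad j\notin\operatorname{span}\{\ell:\partial_\ell F_\xi(\mathbf x)>\partial_jF_\xi(\mathbf x)+\delta\}.\tag{B.1}$$

CG moves along a base of maximum estimated weight, and no element of such a base is spanned by strictly heavier elements. Hence CG satisfies (B.1) when its estimates are accurate to $\delta/2$.

The same holds for the general-budget ATCG of [1], with $\xi\ge0$ and $\tau\le1$. If $\kappa_i$ elements of $\mathcal P_i$ had larger estimates than the best inactive element, they would all be active, and no expansion would take place.

**Theorem B.1.** *Theorem III.1 holds for these runs, with $r$ in place of $N$.*

*Proof.* Lemmas III.2 and III.3 use the constraint only through $\|\mathbf y^G\|_1\le N$, so they hold with $r$ in place of $N$. Define the chain and $w_j^s$ as in Appendix A. Replace the maximum over a part by
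$$M_j^s=\max\big\{z:\ j\in\operatorname{span}\{\ell:w_\ell^s\ge z\}\big\}.$$
Then $w_j^s\le M_j^s$ for all $j$ and $s$.

Let $j\in\mathcal E$, and choose $\mathbf x$ and $s$ as before. By (A.1), every $\ell$ with $w_\ell^s>w_j^s+2\delta$ satisfies $\partial_\ell F_\xi(\mathbf x)>\partial_jF_\xi(\mathbf x)+\delta$. By (B.1), these elements do not span $j$. Thus $w_j^s\ge M_j^s-2\delta$, which replaces (A.2).

It remains to count the arrays $\hat M_j^s=\delta\lfloor M_j^s/\delta\rfloor$. Such an array is determined by the flats $\operatorname{span}\{\ell:w_\ell^s\ge z\}$, where $z$ ranges over $O(L/\delta)$ fixed multiples of $\delta$. For fixed $z$, these flats grow as $s$ decreases. Choose a basis of the flat at $s=G$, and extend it successively for $s=G-1,\dots,0$. This records all the flats for that $z$ by at most $r$ pairs of an element and an index. The number of arrays is therefore at most
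$$\big(1+n(G+1)\big)^{O(rL/\delta)}=\exp\big(O(rL^2/\delta)\big).$$
The rest of the proof of Theorem III.1 applies with $\theta_j=2\delta+\min_s(\hat M_j^s-\hat m_j^s)$. $\square$
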